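# Short Proofs for Learning Strategies from Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ott and Stephan showed that winning strategies for deadend free closed finite-state games can be learned in polynomial time from membership and strategy queries, but not from polynomially many strategy queries of polynomial size alone. We prove both statements directly, without using any theorem on automata learning. Our learner changes one transition per counterexample and is analysed by a single invariant. The lower bound needs only the pigeonhole principle and a parity test. We also give short reductions between strategy learning and the identification of finite automata.

## 1 Introduction

In [6] Ott and Stephan introduced a query model for learning to win an unknown game of infinite duration. Their main result on two-person games says that deadend free games are efficiently strategy learnable from membership and strategy queries, and that the membership queries cannot be dropped [6, Corollary 21]. They obtain it in two stages. First, strategy learning and the identification of deterministic finite automata (DFA's) are reduced to each other [6, Theorem 20]. Then Angluin's algorithm [1] and her lower bound [2] are applied.

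Most of the work thus lies in the two imported theorems. Angluin's algorithm has well known alternatives, due to Rivest and Schapire [7], Kearns and Vazirani [4], and Vaandrager, Garhewal, Rot and Wißmann [9]. Each of them stores its observations in a table or tree, completes this structure by further queries, and extracts a hypothesis from it. Bloem et al. [3] use observation tables for a more general safety synthesis problem.

In the present paper we prove the main result in full, with no reduction and no such data structure. The learner keeps only its current automaton and one word per state. Each counterexample shows that some transition has the wrong target, and the learner tries the next target.

Several ingredients are known. The binary search which locates a wrong transition is that of Rivest and Schapire [7], and the same decomposition of a counterexample is applied to safety conditions in [3]. Discarding one refuted rule per counterexample goes back to Shapiro [8] and to the grammar learner in [1]. Excluded targets of transitions are also counted in the analysis of [9]. Our lower bound follows Angluin's method of approximate fingerprints [2], including her use of consecutive pairs of blocks. We compare the blocks by the standard randomized equality test (see [5]), so that any two distinct blocks will do and no estimate of Hamming distances is needed.

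Section 2 contains the complete proof. Section 3 is a supplement on the reductions, which are no longer needed for the main result. It recovers the bounds of [6, Theorem 20] with one exception: in one direction we get counterexample length $m+1$ only if the game may use a third move, and $2m+1$ otherwise.

## 2 Learning Strategies for Deadend Free Games

We use the notions of [6]. Two players alternately choose bits, and player I, who starts, must avoid a losing state forever.

**Definition 1.** A *closed finite-state game* (CFG) is a deterministic automaton over $\{0,1\}$ whose states are partitioned into $Q_{\mathrm I}$, $Q_{\mathrm{II}}$ and $\{q_\perp\}$, with starting state in $Q_{\mathrm I}$. Transitions lead from $Q_{\mathrm I}$ to $Q_{\mathrm{II}}\cup\{q_\perp\}$, from $Q_{\mathrm{II}}$ to $Q_{\mathrm I}$, and from $q_\perp$ to itself. All states other than $q_\perp$ are reachable. The game is *deadend free* if every state in $Q_{\mathrm I}$ has a successor different from $q_\perp$.

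We write $[w]$ for the state reached on the word $w$, and call $w$ *safe* if $[w]\ne q_\perp$. A *position* is a safe word of even length. In a deadend free game, every position $u$ has a safe extension $ua$, and then $ua0$ and $ua1$ are again positions. In particular, player I can win.

**Definition 2.** A *strategy automaton* $A$ is a deterministic finite automaton over $\{0,1\}$ with transition function $\delta$ and an output bit $\gamma(p)$ for each state $p$. Let $A(x)$ be the output of the state reached on $x$. The *play* of $A$ against $b_1\dots b_k$ is
$$a_0b_1a_1\dots b_ka_k,\qquad\text{where } a_i=A(b_1\dots b_i).$$
$A$ *loses* against $b_1\dots b_k$ if this play is unsafe, and $A$ *wins* if it loses against no word.

### 2.1 Query Learning Model

**Definition 3.** A *membership query* asks whether a word is safe. A *strategy query* submits a strategy automaton $A$. The answer is "yes" if $A$ wins. Otherwise it is a *counterexample*, that is, a word $x$ such that $A$ loses against $x$ but against no proper prefix of $x$.

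A learner is a deterministic algorithm which must halt with a winning automaton, whichever counterexamples it receives. Its resource bounds must hold at every moment of the run. They depend on the length $m$ of the longest counterexample so far and on the *size* $n$ of the game, the least number of states of a CFG with the same safe words. The valid answers and deadend freeness depend only on the safe words, so we may assume that the target has exactly $n$ states.

### 2.2 Learning from Membership and Strategy Queries

We begin with the positive result [6, Corollary 21.2].

**Theorem 4.** *Deadend free CFG's are strategy learnable in time polynomial in $n$ and $m$, using at most $2n^2$ strategy queries and $n+2n^2\lceil\log_2(m+1)\rceil$ membership queries.*

*Proof.* The learner maintains a strategy automaton $A$ with states $1,\dots,r$ and starting state $1$. Each state $p$ carries a position $u_p$ such that $u_p\gamma(p)$ is safe.

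To *create a state for* a position $u$, the learner increases $r$ by one, puts $u_r=u$ and $\delta(r,0)=\delta(r,1)=1$, and asks whether $u0$ is safe. It puts $\gamma(r)=0$ if so, and $\gamma(r)=1$ otherwise. Since the game is deadend free, $u_r\gamma(r)$ is safe. Neither $u_r$ nor $\gamma(r)$ is ever changed.

Starting with $r=0$, the learner creates a state for the empty word and repeats the following steps.

1. Submit $A$ as a strategy query. If the answer is "yes", output $A$ and halt.
2. Otherwise let $b_1\dots b_k$ be the counterexample, let $p_0,\dots,p_k$ be the states which $A$ visits on it, and let $a_i=\gamma(p_i)$. Consider the words
$$w_i=u_{p_i}\,a_i\,b_{i+1}a_{i+1}\dots b_ka_k\qquad(0\le i\le k).$$
Find an $i$ such that $w_{i-1}$ is unsafe and $w_i$ is safe. Put $p=p_{i-1}$ and $b=b_i$.
3. Increase $\delta(p,b)$ by one. If it now equals $r+1$, create a state for the position $u_p\gamma(p)b$.

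The word $w_0$ is the lost play and hence unsafe, while $w_k=u_{p_k}\gamma(p_k)$ is safe. So the index in step 2 exists. Bisecting an interval whose left end is unsafe and whose right end is safe finds such an index with at most $\lceil\log_2k\rceil$ membership queries.

We claim that throughout the run, for all states $p$ and bits $b$,
$$[u_p\gamma(p)b]\ne[u_t]\qquad\text{whenever } t<\delta(p,b).\tag{1}$$
For a newly created state $p$ there is no such $t$. In step 2, with $e=a_ib_{i+1}\dots b_ka_k$, we have
$$w_{i-1}=u_p\gamma(p)b\,e\qquad\text{and}\qquad w_i=u_{\delta(p,b)}\,e.$$
Exactly one of these words is safe, so $[u_p\gamma(p)b]\ne[u_{\delta(p,b)}]$. Hence step 3 preserves (1).

When $\delta(p,b)$ reaches $r+1$, (1) says that the new position leads to a game state different from $[u_1],\dots,[u_r]$. Thus the game states $[u_t]$ are always pairwise distinct, and $r\le n$. Every counterexample increases one of at most $2n$ numbers $\delta(p,b)$, each of which stays between $1$ and $n$. So there are at most $2n(n-1)$ counterexamples, and the learner halts with a winning automaton.

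The query bounds follow. Since $|u_p|\le 2(p-1)$, all words involved have length $O(n+m)$, and the running time is polynomial. ∎

A small addition gives the linear number of strategy queries which one would get from [1].

**Remark 5.** Store the suffixes $e$ found in step 2. Call two words *separated* if appending some stored $e$ makes exactly one of them safe. Before each strategy query, repeat step 3 for pairs $(p,b)$ with $u_p\gamma(p)b$ separated from $u_{\delta(p,b)}$, until no such pair remains. Every inequality in (1) is then witnessed by a stored suffix. So the time remains polynomial, and the $u_t$ are pairwise separated.

At a strategy query, each $u_p\gamma(p)b$ is therefore separated from all $u_t$ except $u_{\delta(p,b)}$. A counterexample removes this exception for one pair $(p,b)$, so a state is created before the next strategy query. Hence $n$ strategy queries suffice.

### 2.3 Learning from Strategy Queries Only

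For the lower bound we use games in which player I is tested at most once.

**Definition 6.** Let $C$ be a prefix-free set of words and $f\colon C\to\{0,1\}$. The *test game* for $f$ has a single rule: when the moves of player II so far form a word $z\in C$, player I loses unless he answers with $f(z)$.

A finite-state test game is deadend free. The counterexamples for $A$ are exactly the words $z\in C$ with $A(z)\ne f(z)$. The next theorem contains [6, Corollary 21.1].

**Theorem 7.** *Let $k\ge2$. Every algorithm which learns strategies for deadend free CFG's from strategy queries alone has a run with $n\le16k^2+7$ and $m\le2k^2$ in which it asks more than $2^{k-1}$ queries, or a query with at least $2^k$ states. Hence polynomially many strategy queries of polynomial size do not suffice.*

*Proof.* A *key* is a tuple $s=(s_1,\dots,s_k)$ of vectors in $\{0,1\}^k$. For blocks $x_j,y_j\in\{0,1\}^k$ define
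$$f_s(x_1y_1\dots x_ky_k)=1\iff s_j\cdot x_j\equiv s_j\cdot y_j\pmod 2\ \text{ for all } j.$$
Let $G_s$ be the test game for $f_s$, with $C=\{0,1\}^{2k^2}$. Up to the test, this game stores the number of moves made, a running parity for the current pair of blocks, and whether all earlier pairs passed. With $q_\perp$ and two states for the play after the test, it needs at most $4(4k^2+1)+3=16k^2+7$ states.

Different keys give different functions, as one sees by taking one block to be a unit vector and all other blocks zero. So no automaton wins two of the games $G_s$.

We answer a query $A$ with fewer than $2^k$ states as follows. For $j=1,\dots,k$, the pigeonhole principle gives blocks $x_j\ne y_j$ which lead $A$ to the same state when read after $y_1y_1\dots y_{j-1}y_{j-1}$. By induction on $j$, the words
$$z=y_1y_1\dots y_ky_k\qquad\text{and}\qquad z'=x_1y_1\dots x_ky_k$$
lead $A$ to the same state, so $A(z)=A(z')$.

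We have $f_s(z)=1$ for every key. On the other hand, $f_s(z')=1$ for only a fraction $2^{-k}$ of the keys, since the $j$-th congruence holds for exactly half of the vectors $s_j$. We answer $z$ if $A(z)=0$, and $z'$ otherwise. In both cases the answer is a valid counterexample for all but at most a fraction $2^{-k}$ of the keys.

After at most $2^{k-1}$ such queries, at least half of all keys, and hence at least two, agree with every answer. No output is correct for both, so the learner has to ask another query. This continues until it asks a query with at least $2^k$ states or exceeds $2^{k-1}$ queries. ∎

## 3 Games and the Identification of Automata

We finally turn to the reductions. They are stated without proof in [6], and the natural constructions below may well be close to those the authors had in mind.

We regard a DFA $D$ as a strategy automaton whose accepting states have output $1$. A DFA learner may ask for a value $D(x)$, which is a membership query. It may also submit a DFA $H$ as an *equivalence query*, and receives "yes" or a word $x$ with $H(x)\ne D(x)$. Here $n$ is the number of states of the minimal target DFA.

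All bounds are taken to be nondecreasing. Time is measured on a random access machine, with one buffer for each type of query. Asking a query does not erase its buffer, and receiving a counterexample costs its length.

**Theorem 8.**

1. *Suppose that deadend free CFG's are strategy learnable in time $T$ with $M$ membership and $S$ strategy queries. Then DFA's are identifiable in time $O((S+M+1)T)$ with $M$ membership and $S$ equivalence queries, where $T,M,S$ are evaluated at $(2m+1,\,4n+5)$. If the given learner handles games with moves $\{0,1,\#\}$, they may be evaluated at $(m+1,\,2n+5)$.*
2. *Suppose that DFA's are identifiable in time $T$ with $M$ membership and $E$ equivalence queries. Then deadend free CFG's are strategy learnable in time $O((M+1)T+mE)$ with $O(MT+mE)$ membership and $E$ strategy queries, where $T,M,E$ are evaluated at $(m,n)$.*

*Proof.* 1. Let $D$ be the target, and put $c(b_1\dots b_k)=0b_1\dots0b_k1$. These code words form a prefix-free set. We run the strategy learner on the test game for $c(x)\mapsto D(x)$. Each letter of $x$ takes four moves, so this game needs four states per state of $D$. It also needs two states for the test, two for the play after it, and $q_\perp$, giving $4n+5$ in all.

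A word contains at most one test, so at most one membership query to $D$ decides whether it is safe. Given a strategy query $A$, let $A'$ be the DFA on the same states which treats the letter $b$ as $A$ treats $0b$, and accepts in $p$ iff $\gamma(\delta(p,1))=1$. Thus $A'(x)=1$ iff $A(c(x))=1$.

We submit $A'$ and stop if it is correct. Otherwise we receive a counterexample $x$, and $c(x)$ is a counterexample for $A$ of length $2|x|+1$. If the learner halts with output $A$, then $A$ wins and $A'$ is correct. Each translation takes time $O(T)$.

With a third move we use $c(x)=x\#$ instead. Two game states per state of $D$ then suffice. Now $A'$ keeps the transitions of $A$ on $0$ and $1$, and accepts in $p$ iff $\gamma(\delta(p,\#))=1$. The rest is unchanged.

2\. Let $D$ be the winning strategy "play $0$ if this is safe, and $1$ otherwise". It needs to remember only the current state in $Q_{\mathrm I}$, so it is a DFA with at most $n$ states. We run the DFA learner on $D$.

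To compute $D(x)$ we build the play against $x$ move by move. This takes $|x|+1=O(T)$ membership queries and time $O(T)$.

An equivalence query $H$ is passed on unchanged as a strategy query, and we stop if $H$ wins. Otherwise $H$ loses against the counterexample $x$ while $D$ does not, so they differ on a prefix of $x$. We compare them on the proper prefixes, using $|x|$ membership queries and time $O(|x|+1)$. We return the first prefix on which they differ, or $x$ itself if there is none.

If the DFA learner halts, its output is equivalent to $D$ and wins. Adding the costs and using $E\le T$ gives the bounds. ∎

Part 2 implies [6, Theorem 20.2], where the bounds are evaluated at $(m,2n)$. In [6, Theorem 20.1] the parameters are $m+1$ and at most $5n+6$. Part 1 meets the second in both versions, but the first only with a third move. We do not prove the value $m+1$ for binary games. No other choice of $c$ would give it, since a binary prefix-free code with $|c(x)|\le|x|+1$ for all $x$ would violate Kraft's inequality. For bounds given by polynomials the difference is a constant factor, and Theorems 4 and 7 do not depend on it.
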